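# STABLE LAGRANGE DUALITY WITH FEW PERTURBED SCENARIOS FOR ROBUST CONICAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust convex programs constrained by a proper cone of dimension $m$. The constraint satisfies a uniform Slater condition and depends affinely on a parameter, which ranges over an arbitrary subset of the unit ball of a Banach space $Z$. The usual optimistic dual uses one scenario and can have an infinite gap. We prove that if $Z$ is reflexive and has type $r>1$, then for each linear perturbation of the objective the robust optimal value is certified by $O((\sqrt m/\varepsilon)^{r/(r-1)})$ scenarios, each within distance $\varepsilon$ of the uncertainty set. The constant depends only on $r$ and the type constant. For infinite-dimensional $Z$ and small $\varepsilon$, this order is optimal for every proper cone if $Z$ is a Hilbert space, and for the Lorentz and semidefinite cones if $Z=L^r$, $1<r<2$. For small $\varepsilon$, no finite bound exists if $Z$ is nonreflexive or has trivial type.

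2020 *Mathematics Subject Classification.* 90C46, 90C17, 46B07, 52A35.

*Key words and phrases.* Stable Lagrange duality, robust conical programming, optimistic dual, approximate Carathéodory theorem, type of a Banach space.

## 1. Introduction

Let $C$ be a nonempty convex subset of a real locally convex Hausdorff space $X$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and convex. Let $Y$ be a real vector space of finite dimension $m\ge1$. Let $S\subseteq Y$ be a proper cone (closed, convex, pointed, with nonempty interior) with dual cone $S^\oplus$. Let $Z$ be a real Banach space with closed unit ball $B_Z$, and let $\mathcal U\subseteq Z$ be a nonempty bounded set. After a translation and a dilation we may take $\mathcal U\subseteq B_Z$.

To each scenario $u\in Z$ there corresponds a mapping $g_u:C\to Y$. We assume that $g_u$ is $S$-convex for $u\in\mathcal U$, and that $u\mapsto g_u(x)$ is continuous and affine for each $x\in C$. The robust conical programming problem is

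$$(RP)\qquad \inf\{f(x):\ x\in C,\ g_u(x)\in-S\ \text{ for all }u\in\mathcal U\}.$$

With $(\lambda g_u)(x):=\langle\lambda,g_u(x)\rangle$, its optimistic dual and its standard Lagrange dual are

$$(OLD)\quad\sup_{\lambda\in S^\oplus}\sup_{u\in\mathcal U}\inf_{x\in C}\{f(x)+(\lambda g_u)(x)\},\qquad (RLD)\quad\sup_{\lambda\in S^\oplus}\inf_{x\in C}\sup_{u\in\mathcal U}\{f(x)+(\lambda g_u)(x)\}.$$

Equality of the values of $(RP)$ and $(OLD)$ is the principle "primal worst equals dual best". Beck and Ben-Tal [3] proved it for scalar convex–concave inequalities, each with its own scenario; see also [13, 24]. For conical constraints, Li, Jeyakumar and Lee [15] obtained strong duality when a characteristic cone is convex and closed. Fang, Li and Yao [8] found a weaker condition $(CQ)$. Under suitable sum rules it characterizes stable duality, that is, the absence of a gap for every linear perturbation of $f$. Further characterizations appear in [7].

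These conditions can fail for well-behaved problems. For every proper cone with $m\geq2$, there is a linear program with ellipsoidal uncertainty and a Slater point for which both duals have an infinite gap (Example 4.5). It is therefore natural to ask how many scenarios a dual problem needs. For $p\in X^*$, $\emptyset\ne V\subseteq Z$ and $k\ge1$, put

$$v(RP_p;V):=\inf\{f(x)-\langle p,x\rangle:\ x\in C,\ g_u(x)\in -S\ \text{ for all }u\in V\},$$

$$v(OLD^k_p;V):=\sup_{\lambda_i\in S^\oplus}\ \sup_{u_i\in V}\ \inf_{x\in C}\Big\{f(x)-\langle p,x\rangle+\sum_{i=1}^k(\lambda_ig_{u_i})(x)\Big\}.$$

Define $v(RLD_p^k;V)$ by interchanging $\sup_{u_i\in V}$ and $\inf_{x\in C}$. We omit $p$ when $p=0$. Weak duality reads

$$v(OLD_p^k;V)\le v(RLD_p^k;V)\le v(RP_p;V).\tag{1.1}$$

The classical bounds on the number of scenarios come from the theorems of Helly and Carathéodory (cf. [5]). They grow with the number of decision variables or with $\dim Z$. For one scalar constraint, Maurey's approximate Carathéodory theorem [18] removes this dependence if the scenarios may be moved slightly; see [1, 12, 20] for later developments. The same argument applies row by row to a polyhedral cone. For a general cone, sampling scenarios together with their multipliers leaves a residual in the Lagrangian, and any nonzero residual can make the infimum over $x$ equal to $-\infty$.

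The aim of this paper is to determine the number of scenarios needed for general cones. Put $\mathcal U_\varepsilon:=\mathcal U+\varepsilon B_Z$, and assume the uniform Slater condition:

$$g_u(x_0)+e\in-S\ \text{ for all }u\in\mathcal U,\quad\text{for some }x_0\in C\cap\operatorname{dom}f\text{ and }e\in\operatorname{int}S.\tag{1.2}$$

Suppose that $Z$ is reflexive and has type $r\in(1,2]$ with constant $T$. Let $q=r/(r-1)$ and $0<\varepsilon\le1$. Theorem 4.3 shows that, for every $p\in X^*$,

$$v(RP_p;\mathcal U)\le v(OLD^k_p;\mathcal U_\varepsilon)\le v(RLD^k_p;\mathcal U_\varepsilon)\le v(RP_p;\mathcal U_\varepsilon),\qquad k=\Big\lfloor\Big(\frac{c\,qT\sqrt m}{\varepsilon}\Big)^q\Big\rfloor,\tag{1.3}$$

where $c$ is an absolute constant, which we do not try to optimize. The number $k$ is independent of $X$, $f$, $p$, the size of the data and the Slater margin. The set $\mathcal U$ need not be convex or closed, and no semicontinuity in $x$ is required. The scenarios themselves may depend on $p$.

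For infinite-dimensional $Z$ and small $\varepsilon$ we prove the following converses (Theorem 4.7 and Corollary 4.8).

* In a Hilbert space, the required number of scenarios has order $m/\varepsilon^2$ for every proper cone.
* In $L^r$, $1<r<2$, it has order $m^{q/2}/\varepsilon^q$ for the Lorentz and semidefinite cones, whereas order $m/\varepsilon^q$ suffices for $\mathbb R^m_+$.
* It is finite if and only if $Z$ is reflexive and has nontrivial type.

The main tool is Theorem 3.2, which shortens a sum $\sum_j\lambda_j\otimes(1,u_j)$ without changing its value and moves each $u_j$ only slightly. Its proof follows the scheme of change of density and repeated thinning used for subspaces of $L^1$ [4, 14, 22]. It also uses the barrier of Batson, Spielman and Srivastava [2], the partial colorings of Gluskin [11] and Giannopoulos [10], and Royen's Gaussian correlation inequality [21]. Partial colorings were applied to the ordinary approximate Carathéodory problem in [20]. The lower bound $m^{q/2}$ has the same origin as the dimension of Euclidean sections of $\ell_q^N$ [9]. To our knowledge, Theorem 3.2 for general $m$ and the resulting duality bounds are new.

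Section 2 collects notation and four lemmas. Section 3 proves the reduction theorem. Section 4 establishes (1.3), proves its sharpness, and treats norm balls and a best approximation problem.

## 2. Notations and preliminary results

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order. The symbols $\gamma_1,\gamma_2,\dots$ denote independent standard Gaussian variables. For $e\in\operatorname{int}S$, the set

$$\Lambda:=\{\lambda\in S^\oplus:\langle\lambda,e\rangle=1\}$$

is compact and generates the cone $S^\oplus$.

The space $Z$ has *type* $r\in(1,2]$ with constant $T\geq1$ if

$$\Big(\mathbb E\Big\|\sum_j\gamma_jz_j\Big\|^2\Big)^{1/2}\le T\Big(\sum_j\|z_j\|^r\Big)^{1/r}\tag{2.1}$$

for all finite families in $Z$. If this holds for no $r>1$, then $Z$ has *trivial type*. Otherwise $q(Z)\in[2,\infty)$ denotes the infimum of $r/(r-1)$ over all types $r$ of $Z$. Hilbert spaces have type $2$ with $T=1$. An infinite-dimensional $L^s$, $1<s<\infty$, has type $\min\{s,2\}$ and no larger type. We refer to [17] for these facts and for the classical theorems of Banach space theory used below.

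**Lemma 2.1.** *Let $Z$ be infinite-dimensional and $N\ge1$.*

(i) *If $Z$ has trivial type, there are $z_1,\dots,z_N\in B_Z$ with $\|\sum_ja_jz_j\|\ge\frac12\|a\|_1$ for all $a\in\mathbb R^N$.*

(ii) *Let $q=2$, or let $Z$ have nontrivial type and $q=q(Z)$. Then there are $z_j\in B_Z$ and $z_j^*\in Z^*$, $1\le j\le N$, such that*

$$\langle z_i^*,z_j\rangle=\delta_{ij}\quad\text{and}\quad\Big\|\sum_ja_jz_j^*\Big\|\le2\|a\|_q\quad\text{for all }a\in\mathbb R^N.\tag{2.2}$$

*Proof.* The Maurey–Pisier theorem [16] states that an infinite-dimensional Banach space contains almost isometric copies of every $\ell_s^N$, when $s$ is the supremum of its types or the infimum of its cotypes. The case $s=1$ gives (i).

If $Z$ has nontrivial type, Pisier's $K$-convexity theorem [19] implies that $Z$ has type $r$ exactly when $Z^*$ has cotype $r/(r-1)$. Thus $q(Z)$ is the infimum of the cotypes of $Z^*$. By the Maurey–Pisier theorem, or by Dvoretzky's theorem when $q=2$, there are $z_j^*$ with

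$$\tfrac32\|a\|_q\le\Big\|\sum_ja_jz_j^*\Big\|\le2\|a\|_q.$$

The coordinate functionals on their span have norm at most $2/3$. By Helly's lemma they are represented by elements $z_j\in B_Z$. □

The next lemma expresses a fixed proportion of any long list of vectors through the remaining ones, with small coefficients.

**Lemma 2.2.** *Let $\lambda_1,\dots,\lambda_N\in\mathbb R^m\setminus\{0\}$ with $N\ge32m$. There are a set $J\subseteq\{1,\dots,N\}$ of cardinality $\lfloor N/16\rfloor$ and real numbers $a_{ij}$, $i\notin J$, $j\in J$, such that*

$$\lambda_j=\sum_{i\notin J}a_{ij}\lambda_i\quad(j\in J),\qquad\sum_{j\in J}a_{ij}^2\le\frac{4m}N\quad(i\notin J).\tag{2.3}$$

*Proof.* We may assume that the vectors span $\mathbb R^m$. We first put them in Lewis position [14]. Since $M\mapsto\sum_j|M\lambda_j|$ is a norm, the function $\sum_j|M\lambda_j|-\log\det M$ has a minimizer $M$ among matrices of positive determinant. Put $w_j=|M\lambda_j|$ and $\varphi_j=M\lambda_j/w_j$. Differentiating along $(I+\tau H)M$, for arbitrary $H$, gives

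$$\sum_jw_j\varphi_j\varphi_j^{\mathsf T}=I,\qquad\text{and hence}\qquad\sum_jw_j=m.$$

The set $J_0=\{j:w_j\le2m/N\}$ therefore has at least $N/2$ elements.

We select $J\subseteq J_0$ with the upper barrier of [2]. For symmetric $A\prec bI$, put $\Phi_b(A)=\operatorname{tr}(bI-A)^{-1}$. Let $\delta=4/N$ and

$$R=((b+\delta)I-A)^{-1},\qquad\Delta=\Phi_b(A)-\Phi_{b+\delta}(A),\qquad Q=R+R^2/\Delta.$$

Since $\Delta\ge\delta\operatorname{tr}R^2$, we have $\operatorname{tr}Q\le\Phi_b(A)+1/\delta$. If $y\ne0$ and $y^{\mathsf T}Qy\le1$, then $y^{\mathsf T}Ry<1$. In that case $A+yy^{\mathsf T}\prec(b+\delta)I$, and the Sherman–Morrison formula gives

$$\Phi_{b+\delta}(A+yy^{\mathsf T})=\Phi_{b+\delta}(A)+\frac{y^{\mathsf T}R^2y}{1-y^{\mathsf T}Ry}\le\Phi_b(A).$$

Start with $A=0$ and $b=1/4$, so that $\Phi_b(A)=4m$, and put $y_j=\sqrt{w_j}\varphi_j$. As long as $\Phi_b(A)\le4m$,

$$\sum_jy_j^{\mathsf T}Qy_j=\operatorname{tr}Q\le4m+N/4\le3N/8.$$

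During the first $\lfloor N/16\rfloor$ steps, at least $7N/16$ indices of $J_0$ are unused. One of them satisfies $y_j^{\mathsf T}Qy_j\le1$. Put it in $J$, add $y_jy_j^{\mathsf T}$ to $A$, and increase $b$ by $\delta$. At the end,

$$\sum_{j\in J}w_j\varphi_j\varphi_j^{\mathsf T}\preceq\tfrac12I,\qquad G:=\sum_{i\notin J}w_i\varphi_i\varphi_i^{\mathsf T}\succeq\tfrac12I.$$

Set $a_{ij}=w_j\varphi_i^{\mathsf T}G^{-1}\varphi_j$. Then $\sum_{i\notin J}a_{ij}w_i\varphi_i=w_j\varphi_j$, and applying $M^{-1}$ gives the first part of (2.3). Finally,

$$\sum_{j\in J}a_{ij}^2\le\frac{2m}N\sum_{j\in J}w_j\langle G^{-1}\varphi_i,\varphi_j\rangle^2\le\frac mN|G^{-1}\varphi_i|^2\le\frac{4m}N.\qquad\square$$

The following is the partial coloring argument of [10, 11], combined with [21].

**Lemma 2.3.** *Let $\pi_1,\dots,\pi_L$ be seminorms on $\mathbb R^n$, where $L\le64n$. There is $\chi\in\{-1,0,1\}^n$ with at least $n/8$ coordinates equal to $-1$ such that*

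$$\pi_l(\chi)\le2^{14}\,\mathbb E\,\pi_l(\gamma_1,\dots,\gamma_n)\quad\text{for each }l.$$

*Proof.* Let $\mathbb P$ be the standard Gaussian measure and $K=\bigcap_l\{x:\pi_l(x)\le2^{12}\mathbb E\pi_l\}$. Royen's theorem [21] states that $\mathbb P(K_1\cap K_2)\ge\mathbb P(K_1)\mathbb P(K_2)$ for closed convex sets symmetric about the origin. With Markov's inequality it gives

$$\mathbb P(K)\ge(1-2^{-12})^{64n}\ge \exp(-n/32).$$

By symmetry of $K$, we have $\mathbb P(K+y)\ge \exp(-|y|^2/2)\,\mathbb P(K)$. Hence

$$\sum_{\eta\in\{-1,1\}^n}\mathbb P(K+\eta/4)\ge2^n\exp(-n/16)>\exp(0.63n).$$

Some point thus lies in more than $\exp(0.63n)$ of these translates. By the entropy bound for binomial sums, a Hamming ball of radius $n/4$ has at most $\exp(0.57n)$ points. So two intersecting translates have sign vectors $\eta,\eta'$ that differ in more than $n/4$ coordinates. Then $(\eta-\eta')/2\in4K$, and this vector or its negative is the required $\chi$. □

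The last lemma is used only for lower bounds. A *test system of size $N$* consists of $\varphi_j\in\Lambda$ and $\xi_j\in Y$ with $\langle\varphi_j,\xi_j\rangle=1$ for $1\le j\le N$. For $\lambda\in\Lambda$, let $a_1(\lambda)\ge\dots\ge a_N(\lambda)$ be the numbers $|\langle\lambda,\xi_j\rangle|$ in decreasing order. For $2\le q\le\infty$ and integers $h\ge0$, put

$$\Gamma_{q,h}:=\sup_{\lambda\in\Lambda}\big\|(a_l(\lambda))_{l>h}\big\|_q,$$

with the value $0$ if $h\geq N$.

**Lemma 2.4.** (i) *For every proper cone and every integer $L\ge1$, there is a test system of size $L\lceil m/2\rceil$ with $\Gamma_{2,0}\le\sqrt{2L}$.*

(ii) *Let $m\ge2$, and let $S$ be a Lorentz cone or a cone of real positive semidefinite matrices. For a suitable $e$ and every $N$, there is a test system of size $N$ such that*

$$\Gamma_{q,h}\le c_q\Big((h+1)^{1/q-1/2}+\frac{N^{1/q}}{\sqrt m}\Big)\qquad(2\le q<\infty),\tag{2.4}$$

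$$\Gamma_{\infty,h}\le34\Big((h+1)^{-1/2}+\frac{1+\log N}{\sqrt m}\Big),\tag{2.5}$$

*where $c_q\ge1$ depends only on $q$.*

*Proof.* (i) We use the Dvoretzky–Rogers construction. Choose coordinates in which the ellipsoid of least volume containing $\operatorname{co}(\Lambda\cup-\Lambda)$ is the Euclidean unit ball. By John's theorem, $I/m$ is a convex combination of matrices $\varphi\varphi^{\mathsf T}$ with $\varphi\in\Lambda$.

For $j\le\lceil m/2\rceil$, let $P_j$ be the orthogonal projection onto $\{\varphi_1,\dots,\varphi_{j-1}\}^\perp$. Since $\operatorname{tr}P_j\ge m/2$, we can choose $\varphi_j\in\Lambda$ with $|P_j\varphi_j|^2\ge1/2$. The vectors $\xi_j=P_j\varphi_j/|P_j\varphi_j|^2$ are orthogonal, have norm at most $\sqrt2$, and satisfy $\langle\varphi_j,\xi_j\rangle=1$. Now repeat each pair $L$ times.

(ii) Put $\omega_l=1+\log(N/l)$. For every $d\geq1$ there are unit vectors $\theta_1,\dots,\theta_N\in\mathbb R^d$ such that, for every $l\geq 1$ and every index set $A$ of cardinality $l$,

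$$\Big\|\sum_{j\in A}\theta_j\theta_j^{\mathsf T}\Big\|\le l\,b_l,\qquad b_l:=34\Big(\frac1l+\frac{\omega_l}d\Big).\tag{2.6}$$

To see this, take independent random entries $\pm d^{-1/2}$. Use $1/4$-nets of the two unit spheres and Hoeffding's inequality. They show that the $d\times l$ matrix with columns $\theta_j$, $j\in A$, has norm greater than $2\tau$ with probability at most $9^{d+l}\exp(-d\tau^2/2)$. There are at most $\exp(l\omega_l)$ sets $A$. Choose $\tau$ by $d\tau^2/2=(d+l)\log9+l\omega_l+l$. Then $4\tau^2\le lb_l$, and the total probability of failure is at most $\sum_{l\ge1}\exp(-l)<1$.

For the Lorentz cone in $\mathbb R\times\mathbb R^d$, take $e=(1,0)$, $\varphi_j=(1,\theta_j)$ and $\xi_j=(0,\theta_j)$. Then $d\ge m/2$, and (2.6) gives $a_l(\lambda)\le\sqrt{b_l}$. For the semidefinite cone of order $d$, take $e=I$ and $\varphi_j=\xi_j=\theta_j\theta_j^{\mathsf T}$. Then $d\ge\sqrt m$, and (2.6) gives $a_l(\lambda)\le b_l$. In both cases

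$$a_l(\lambda)\le34\big(l^{-1/2}+\omega_l/\sqrt m\big).$$

This proves (2.5). It also proves (2.4) for $q>2$, because

$$\sum_{l>h}l^{-q/2}\le\frac q{q-2}(h+1)^{1-q/2},\qquad\sum_{l\le N}\omega_l^q\le N\int_0^1(1-\log\tau)^q\,d\tau.$$

For $q=2$, use (2.6) with $l=N$ in the Lorentz case, and sum the numbers $b_l^2$ in the semidefinite case. □

## 3. Reduction of scenarios for robust conical programming

Identify $Y$ and $Y^*$ with $\mathbb R^m$. Let $W$ be the Banach space of linear maps from $\mathbb R^m$ to $\mathbb R\times Z$, and write $\lambda\otimes\zeta$ for the map $y\mapsto\langle\lambda,y\rangle\zeta$. Since $g_u(x)$ is continuous and affine in $u$, each $x\in C$ determines a functional $\ell_x\in W^*$ with

$$\ell_x(\lambda\otimes(1,u))=(\lambda g_u)(x)\qquad(\lambda\in\mathbb R^m,\ u\in Z).\tag{3.1}$$

Thus the Lagrangian depends on the multipliers and scenarios only through the tensor $\sum_j\lambda_j\otimes(1,u_j)$. We shorten this sum while keeping its value fixed.

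**Proposition 3.1.** *Let $Z$ have type $r$ with constant $T$, and let $q=r/(r-1)$. Let $N\ge2^{32}m$, $\lambda_1,\dots,\lambda_N\in\mathbb R^m\setminus\{0\}$ and $u_1,\dots,u_N\in2B_Z$. Then there are $\sigma_j\ge0$ and $u_j'\in Z$ such that*

$$\sum_{j=1}^N\sigma_j\lambda_j\otimes(1,u_j')=\sum_{j=1}^N\lambda_j\otimes(1,u_j),\tag{3.2}$$

*at least $N/256$ of the $\sigma_j$ vanish, and $\|u_j'-u_j\|\le2^{18}T\sqrt m\,N^{-1/q}$ for every $j$.*

*Proof.* Take $J$ and $a_{ij}$ from Lemma 2.2. The cardinality $n$ of $J$ is at least $N/32$. For $i\notin J$ and $x\in\mathbb R^J$, put

$$\beta_i(x)=\sum_{j\in J}a_{ij}x_j,\qquad\zeta_i(x)=\sum_{j\in J}a_{ij}x_j(u_j-u_i).$$

By (2.3) and Hölder's inequality,

$$\Big(\sum_{j\in J}|a_{ij}|^r\Big)^{1/r}\le N^{1/r-1/2}\cdot2\sqrt{m/N}=2\sqrt m\,N^{-1/q}.$$

For a standard Gaussian vector $\gamma$ in $\mathbb R^J$, (2.3) and (2.1) now give

$$\mathbb E|\beta_i(\gamma)|\le2\sqrt{m/N},\qquad\mathbb E\|\zeta_i(\gamma)\|\le8T\sqrt m\,N^{-1/q}.$$

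The seminorms $|\beta_i|$ and $\|\zeta_i\|$ number at most $2N\le64n$. Lemma 2.3 therefore yields $\chi\in\{-1,0,1\}^J$, with at least $N/256$ coordinates equal to $-1$, such that

$$|\beta_i(\chi)|\le2^{15}\sqrt{m/N}\le\tfrac12,\qquad\|\zeta_i(\chi)\|\le2^{17}T\sqrt m\,N^{-1/q}\qquad(i\notin J).$$

Define

$$\sigma_j=1+\chi_j,\quad u_j'=u_j\quad(j\in J),\qquad\qquad\sigma_i=1-\beta_i(\chi),\quad u_i'=u_i-\zeta_i(\chi)/\sigma_i\quad(i\notin J).$$

The assertions about the weights and the displacements follow at once. For $i\notin J$ we have

$$\sigma_i(1,u_i')=(1,u_i)-\sum_{j\in J}a_{ij}\chi_j(1,u_j).$$

By (2.3), the terms with $i\notin J$ thus change the tensor by $-\sum_{j\in J}\chi_j\lambda_j\otimes(1,u_j)$. The terms with $j\in J$ change it by the opposite amount. This proves (3.2). □

**Theorem 3.2.** *Let $Z$ have type $r$ with constant $T$, let $q=r/(r-1)$, and let $0<\varepsilon\le1$. For any $\lambda_1,\dots,\lambda_N\in\mathbb R^m$ and $u_1,\dots,u_N\in B_Z$, there are $\sigma_j\ge0$ and $u_j'\in u_j+\varepsilon B_Z$ satisfying* (3.2), *with at most*

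$$k_0:=\big(2^{26}qT\sqrt m/\varepsilon\big)^q$$

*of the $\sigma_j$ different from zero.*

*Proof.* Note that $k_0\ge2^{32}m$. Discard the zero terms. While more than $k_0$ terms remain, apply Proposition 3.1, absorb the weights into the vectors $\lambda_j$, and discard the new zero terms.

Suppose that steps have been performed on lists of lengths $N_1,\dots,N_l$. Then $N_l>k_0$ and $N_{i+1}\le(255/256)N_i$. Each scenario has so far moved by at most

$$2^{18}T\sqrt m\sum_{i=1}^lN_i^{-1/q}\le2^{18}T\sqrt m\,k_0^{-1/q}\sum_{i\ge0}\Big(\frac{255}{256}\Big)^{i/q}\le2^{26}qT\sqrt m\,k_0^{-1/q}=\varepsilon.$$

Here we used $(255/256)^{1/q}\le1-1/(256q)$. In particular all scenarios stay in $2B_Z$, so the next step is permitted. The lengths decrease strictly, and the process ends with at most $k_0$ terms. □

To dispense with compactness of $\mathcal U$, we must also represent limits of finite sums. Fix $e\in\operatorname{int}S$ and put

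$$K(\mathcal U):=\operatorname{cl}\operatorname{co}\{\lambda\otimes(1,u):\lambda\in\Lambda,\ u\in\mathcal U\}\subseteq W,$$

where the closure is taken in norm.

**Proposition 3.3.** *For every $\delta>0$, each $t\in K(\mathcal U)$ is a finite sum of tensors $\lambda\otimes(1,u)$ with $\lambda\in S^\oplus$ and $u\in\mathcal U_\delta$.*

*Proof.* Choose finite convex combinations $t_n=\sum_j\alpha_{nj}\lambda_{nj}\otimes(1,u_{nj})$ converging to $t$, with $\lambda_{nj}\in\Lambda$ and $u_{nj}\in\mathcal U$. Along a subsequence, the probability measures giving mass $\alpha_{nj}$ to $\lambda_{nj}$ converge weakly to a probability measure $\nu$ on $\Lambda$. Let $A$ be its support and $L=\operatorname{span}A$.

We have $\sum_j\alpha_{nj}\operatorname{dist}(\lambda_{nj},A)\to0$, and $\mathcal U$ is bounded. Replacing each $\lambda_{nj}$ by a nearest point of $A$ therefore changes neither limit, so we may assume that $\lambda_{nj}\in A$. Then $t_n$ and $t$ vanish on $L^\perp$. Moreover,

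$$G_n:=\sum_j\alpha_{nj}\lambda_{nj}\lambda_{nj}^{\mathsf T}\longrightarrow\int\lambda\lambda^{\mathsf T}d\nu(\lambda),$$

and the limit is positive definite on $L$. For large $n$, the inverses $G_n^{-1}$ on $L$ exist and are uniformly bounded. Put

$$(\beta_{nj},\zeta_{nj}):=(t-t_n)(G_n^{-1}\lambda_{nj})\in\mathbb R\times Z.$$

These vectors tend to zero uniformly in $j$. Evaluating on $L$ and on $L^\perp$ shows that $\sum_j\alpha_{nj}\lambda_{nj}\otimes(\beta_{nj},\zeta_{nj})=t-t_n$. Hence, for large $n$,

$$t=\sum_j\alpha_{nj}(1+\beta_{nj})\lambda_{nj}\otimes\Big(1,\frac{u_{nj}+\zeta_{nj}}{1+\beta_{nj}}\Big)$$

is a representation of the required kind. □

**Corollary 3.4.** *Under the assumptions of Theorem 3.2, each $t\in K(\mathcal U)$ is a sum of at most $(2^{28}qT\sqrt m/\varepsilon)^q$ tensors $\lambda\otimes(1,u)$ with $\lambda\in S^\oplus$ and $u\in\mathcal U_\varepsilon$.*

*Proof.* Apply Proposition 3.3 with $\delta=\varepsilon/2$. The resulting scenarios lie in $\frac32B_Z$. After rescaling, Theorem 3.2 with $\varepsilon/3$ in place of $\varepsilon$ shortens the sum and moves them by at most a further $\varepsilon/2$. □

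## 4. Stable Lagrange duality with few scenarios

**Definition 4.1.** Let $\varepsilon>0$.

(a) The *scenario number* $\kappa(S,Z,\varepsilon)$ is the least $k\ge1$ such that

$$v(RP_p;\mathcal U)\le v(OLD_p^k;\mathcal U_\varepsilon)\quad\text{for all }p\in X^*$$

for every program as in Section 1 that satisfies $\mathcal U\subseteq B_Z$ and (1.2). It is $+\infty$ if there is no such $k$.

(b) The number $\kappa^\circ(S,Z,\varepsilon)$ is defined in the same way, using only programs with $\mathcal U=B_Z$. In this case $\mathcal U_\varepsilon=(1+\varepsilon)\mathcal U$.

**Lemma 4.2.** *Suppose that $Z$ is reflexive and that* (1.2) *holds, and define $K(\mathcal U)$ with the vector $e$ of* (1.2). *For each $p\in X^*$ there are $\tau\ge0$ and $t\in K(\mathcal U)$ such that*

$$f(x)-\langle p,x\rangle+\tau\ell_x(t)\ge v(RP_p;\mathcal U)\quad\text{for all }x\in C.\tag{4.1}$$

*Proof.* The value $v(RP_p;\mathcal U)$ is less than $+\infty$ by (1.2), and we may assume that it is finite. The set $K(\mathcal U)$ is bounded, closed and convex in the reflexive space $W$, so it is weakly compact. For $t\in K(\mathcal U)$, the function $x\mapsto\ell_x(t)$ is a pointwise limit of convex functions. Hence

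$$H(x):=\max_{t\in K(\mathcal U)}\ell_x(t)=\sup_{\lambda\in\Lambda,\,u\in\mathcal U}(\lambda g_u)(x)$$

is finite and convex on $C$. The robust constraint is equivalent to $H(x)\le0$, and $H(x_0)\le-1$. The multiplier theorem for one convex inequality gives $\tau\ge0$ with $f-p+\tau H\ge v(RP_p;\mathcal U)$ on $C\cap\operatorname{dom}f$.

On $(C\cap\operatorname{dom}f)\times K(\mathcal U)$, the left side of (4.1) is finite, convex in $x$, and affine and weakly continuous in $t$. By the Kneser–Fan minimax theorem, its $\inf_x\max_t$ equals its $\max_t\inf_x$. A maximizer $t$ satisfies (4.1). □

We can now prove the main duality theorem.

**Theorem 4.3.** *Let $Z$ be reflexive and of type $r\in(1,2]$ with constant $T$. Let $q=r/(r-1)$, $0<\varepsilon\le1$ and*

$$k=\big\lfloor(2^{28}qT\sqrt m/\varepsilon)^q\big\rfloor.$$

*Suppose that $\mathcal U\subseteq B_Z$ and that* (1.2) *holds. Then for each $p\in X^*$ there are $\lambda_1,\dots,\lambda_k\in S^\oplus$ and $u_1,\dots,u_k\in\mathcal U_\varepsilon$ such that*

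$$v(RP_p;\mathcal U)\le\inf_{x\in C}\Big\{f(x)-\langle p,x\rangle+\sum_{i=1}^k(\lambda_ig_{u_i})(x)\Big\}.$$

*In particular,* (1.3) *holds and $\kappa(S,Z,\varepsilon)\le k$.*

*Proof.* Take $\tau$ and $t$ from Lemma 4.2. By Corollary 3.4, after adding zero multipliers if necessary,

$$\tau t=\sum_{i=1}^k\lambda_i\otimes(1,u_i),\qquad\lambda_i\in S^\oplus,\quad u_i\in\mathcal U_\varepsilon.$$

Substitute this in (4.1) and use (3.1). The remaining inequalities in (1.3) follow from (1.1). □

**Remark 4.4.** (a) The last term of (1.3) tends to the first as $\varepsilon\downarrow0$. Indeed, let $x\in\operatorname{dom}f$ be robustly feasible, let $0<\tau<1$, and put $x_\tau=(1-\tau)x+\tau x_0$. Then $g_u(x_\tau)+\tau e\in-S$ for $u\in\mathcal U$, so $x_\tau$ is feasible for $\mathcal U_\varepsilon$ when $\varepsilon$ is small. Now use the convexity of $f$ and let $\tau\downarrow0$.

(b) For Euclidean uncertainty of any dimension, $O(m/\varepsilon^2)$ scenarios suffice. The space of $n_1\times n_2$ matrices with the spectral norm has type $2$ with $T=O(\sqrt{\log(n_1+n_2)})$ by [23]. In that space $O(m\log(n_1+n_2)/\varepsilon^2)$ scenarios suffice.

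(c) For $S=\mathbb R^m_+$, split the multipliers from Proposition 3.3 into their coordinates, and apply Theorem 3.2 with $m=1$ to each coordinate. This gives $\kappa(\mathbb R_+^m,Z,\varepsilon)\le m(2^{28}qT/\varepsilon)^q$, which is the order that Maurey's theorem [18] gives row by row.

We turn to lower bounds. The first example shows that fewer than $m$ multipliers may fail however much the uncertainty set is enlarged.

**Example 4.5.** Let $\dim Z\ge m$, let $P:Z\to Y$ be a continuous linear surjection, and let $e\in\operatorname{int}S$. Let $X=C$ be the space of linear maps of $Y$ into itself, and put

$$\mathcal U=B_Z,\qquad f(x)=-\operatorname{tr}x,\qquad g_u(x)=xPu-e.$$

Then (1.2) holds with $x_0=0$. A feasible $x$ maps the neighborhood $P(B_Z)$ of the origin into the bounded set $(e-S)\cap(S-e)$. Hence $v(RP;\mathcal U)$ is finite.

Given $k<m$ multipliers, let $\Pi$ be a projection onto a line in their common kernel. For $x=\tau\Pi$ we have $(\lambda_ig_u)(x)\le0$ for every $u\in Z$, while $f(x)=-\tau$. Thus $v(RLD^k;V)=-\infty$ for every $V$. In particular, for $m\geq2$ the condition $(CQ)$ fails here, by [8, Theorem 4.2].

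**Lemma 4.6.** *Let $(z_j,z_j^*)_{j\le N}$, with $z_j\in B_Z$, satisfy* (2.2) *for some $q\in[2,\infty]$, and let $(\varphi_j,\xi_j)_{j\le N}$ be a test system. Put $X=C=\mathbb R^N$ and*

$$f(x)=-\frac1N\sum_jx_j,\qquad g_u(x)=\sum_jx_j\langle z_j^*,u\rangle\xi_j-e.$$

*If $\{z_1,\dots,z_N\}\subseteq\mathcal U\subseteq B_Z$, then* (1.2) *holds and $v(RP;\mathcal U)\ge-1$. Moreover, the following statements hold.*

(i) *If $\mathcal U=\{z_1,\dots,z_N\}$, $8\varepsilon\Gamma_{q,0}\le1$ and $k\le N/2$, then $v(OLD^k;\mathcal U_\varepsilon)\le-2$.*

(ii) *If $\mathcal U=\operatorname{co}\{z_1,\dots,z_N\}$, $4\Gamma_{\infty,h}+8\varepsilon\Gamma_{q,0}\le1$ and $kh\le N/2$, then $v(RLD^k;\mathcal U_\varepsilon)\le-2$.*

(iii) *If $\mathcal U=B_Z$, $8(1+\varepsilon)\Gamma_{q,h}\le1$ and $kh\le N/2$, then $v(RLD^k;\mathcal U_\varepsilon)\le-2$.*

*Proof.* Condition (1.2) holds with $x_0=0$. Applying $\varphi_j$ to the constraint at $z_j$ gives $x_j\le1$, so $v(RP;\mathcal U)\ge-1$.

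For an index set $D$ with at most $N/2$ elements, let $x_j=0$ for $j\in D$ and $x_j=4$ otherwise. Then $f(x)\le-2$, and for $\lambda\in\Lambda$,

$$(\lambda g_u)(x)=\langle w_\lambda,u\rangle-1,\qquad w_\lambda:=4\sum_{j\notin D}\langle\lambda,\xi_j\rangle z_j^*.$$

Given the dual variables, it suffices to choose $D$ so that every constraint term of the Lagrangian is nonpositive at $x$. Only signs matter, so we discard the zero multipliers and rescale the others to lie in $\Lambda$.

In case (i), choose $j(i)$ with $\|u_i-z_{j(i)}\|\le\varepsilon$, and let $D=\{j(1),\dots,j(k)\}$. Then

$$\langle w_{\lambda_i},u_i\rangle\le\varepsilon\|w_{\lambda_i}\|\le8\varepsilon\Gamma_{q,0}\le1.$$

In cases (ii) and (iii), let $D$ contain, for each $i$, the indices of the $h$ largest numbers $|\langle\lambda_i,\xi_j\rangle|$, and no other indices. Then

$$\max_j|\langle w_{\lambda_i},z_j\rangle|\le4\Gamma_{\infty,h},\qquad\|w_{\lambda_i}\|\le8\Gamma_{q,h}\le8\Gamma_{q,0}.$$

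In either case, $\langle w_{\lambda_i},u\rangle\le1$ for all $u\in\mathcal U_\varepsilon$. □

**Theorem 4.7.** *Let $Z$ be an infinite-dimensional Banach space and $S$ a proper cone of dimension $m$.*

(i) *If $Z$ is nonreflexive or has trivial type, then $\kappa(S,Z,\varepsilon)=+\infty$ for $0<\varepsilon\le1/8$.*

(ii) *For $0<\varepsilon\le1/12$, one has $\kappa(S,Z,\varepsilon)\ge2^{-10}m/\varepsilon^2$.*

(iii) *Let $Z$ have nontrivial type, let $q=q(Z)$, and let $S$ be a Lorentz or semidefinite cone with $m\ge2$. There is $c>0$, depending only on $q$, such that*

$$\kappa(S,Z,\varepsilon)\ge c(\sqrt m/\varepsilon)^q\quad\text{for }0<\varepsilon\le c.$$

*If also $\log(\sqrt m/\varepsilon)\le c\sqrt m$, there is a program satisfying* (1.2), *with $\mathcal U\subseteq B_Z$ a simplex, for which $v(RLD^k;\mathcal U_\varepsilon)<v(RP;\mathcal U)$ whenever $k<c(\sqrt m/\varepsilon)^q$.*

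*Proof.* (i) Take $X=C=Z^*$ and $g_u(x)=(\langle x,u\rangle-1)e$ with $e\in\operatorname{int}S$. Then (1.2) holds with $x_0=0$.

If $Z$ is nonreflexive, take $\mathcal U=B_Z$ and $f\in Z^{**}\setminus Z$. The robust value is $-\|f\|$. Every Lagrangian with finitely many scenarios is a nonconstant affine function, so its infimum is $-\infty$.

If $Z$ has trivial type, fix $k$ and let $N=2k$. Take $\mathcal U=\{z_1,\dots,z_N\}$ from Lemma 2.1(i), and $f(x)=-N^{-1}\sum_j\langle x,z_j\rangle$. The robust value is at least $-1$. Let $\|u_i-z_{j(i)}\|\le\varepsilon$ for $i\le k$. By the Hahn–Banach theorem, there is $x$ with $\|x\|\le8$ that vanishes at each $z_{j(i)}$ and equals $4$ at the other $z_j$. This $x$ is feasible for all the $u_i$, and $f(x)\le-2$. Hence $v(OLD^k;\mathcal U_\varepsilon)\le-2$.

(ii) Use Lemma 2.1(ii) with $q=2$, and Lemma 2.4(i) with $L=\lfloor1/(128\varepsilon^2)\rfloor\ge1/(256\varepsilon^2)$. Then $8\varepsilon\Gamma_{2,0}\le1$, and Lemma 4.6(i) gives $\kappa>N/2\ge Lm/4$.

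(iii) Let $\varepsilon\le1/(32c_q)$, and put

$$N=\big\lfloor(\sqrt m/(32c_q\varepsilon))^q\big\rfloor\ge\tfrac12\big(\sqrt m/(32c_q\varepsilon)\big)^q.$$

Take the systems of Lemmas 2.1(ii) and 2.4(ii). By (2.4), $8\varepsilon\Gamma_{q,0}\le1/2$, so Lemma 4.6(i) gives $\kappa>N/2$.

For the last assertion, let $h=544^2$ and $c\le1/(544(1+q))$. Then

$$1+\log N\le(1+q)\log(\sqrt m/\varepsilon)\le\sqrt m/544.$$

By (2.5), $4\Gamma_{\infty,h}\le1/2$. Lemma 4.6(ii) therefore applies to every $k\le N/(2h)$. It remains to decrease $c$. □

Theorems 4.3 and 4.7 combine as follows.

**Corollary 4.8.** *Let $Z$ be an infinite-dimensional Banach space, and let $\varepsilon>0$ be sufficiently small in terms of $Z$.*

(i) *For every proper cone, $\kappa(S,Z,\varepsilon)$ is finite if and only if $Z$ is reflexive and has nontrivial type.*

(ii) *In that case, for each $q>q(Z)$ there are $c,c'>0$, depending only on $Z$ and $q$, such that for all $m\ge2$,*

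$$c(\sqrt m/\varepsilon)^{q(Z)}\le\max_{\dim S=m}\kappa(S,Z,\varepsilon)\le c'(\sqrt m/\varepsilon)^q.$$

(iii) *If $Z$ is reflexive and has type $2$, then $\kappa(S,Z,\varepsilon)\asymp m/\varepsilon^2$ for every proper cone.*

(iv) *If $Z=L^r$ with $1<r<2$, then $\kappa(S,Z,\varepsilon)\asymp(\sqrt m/\varepsilon)^{r/(r-1)}$ for Lorentz and semidefinite cones with $m\ge2$.*

*Here $\asymp$ means equality up to positive factors depending only on $Z$.*

The growth in $m$ persists when the uncertainty set is a ball.

**Theorem 4.9.** *Let $0<\varepsilon\le1$, and let $S$ be a Lorentz or semidefinite cone with $m\ge2$.*

(i) *Let $Z=L^s$ be infinite-dimensional, with $1<s<\infty$, and let $q=\max\{2,s/(s-1)\}$. Then $\kappa^\circ(S,Z,\varepsilon)$ equals $m^{q/2}$ up to positive factors depending only on $s$ and $\varepsilon$.*

(ii) *There is an absolute constant $c>0$ such that $\sup_n\kappa^\circ(S,\ell_1^n,\varepsilon)\ge c\exp(c\sqrt m)$.*

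(iii) *There is an absolute constant $c'$ such that $\kappa^\circ(S,\ell_\infty^n,\varepsilon)\le c'm\log(2m)/\varepsilon^2$ for every $n$. This statement holds for every proper cone.*

*Proof.* (i) The upper bound follows from Theorem 4.3. For $q=2$, the lower bound is Example 4.5. For $q>2$, choose $h\ge1$ with $c_q(h+1)^{1/q-1/2}\le1/32$, and put $N=\lfloor(\sqrt m/(32c_q))^q\rfloor$. If $N\ge1$, then $\Gamma_{q,h}\le1/16$ by (2.4), and Lemma 4.6(iii) gives $\kappa^\circ>N/(2h)$. If $N=0$, then $m$ is bounded in terms of $q$, and $\kappa^\circ\ge1$ suffices.

(ii) The coordinate vectors and functionals of $\ell_1^N$ satisfy (2.2) with $q=\infty$. Take $h=1088^2$ and $N=\lfloor\exp(\sqrt m/1088-1)\rfloor$. If $N\ge1$, then $\Gamma_{\infty,h}\le1/16$ by (2.5). Conclude as in (i).

(iii) Here $\mathcal U=[-1,1]^n$, so the convex hull defining $K(\mathcal U)$ is already compact. The tensor of Lemma 4.2 is thus a finite sum $\tau t=\sum_j\lambda_j\otimes(1,u_j)$ with $\lambda_j\in S^\oplus$ and $u_j\in\mathcal U$.

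Let $\delta=\varepsilon/3$. By Talagrand's theorem [22], in the row sampling form of [6], there are $\sigma_j\ge0$, with $O(m\log(2m)/\delta^2)$ of them nonzero, such that

$$(1-\delta)\sum_j|\langle\lambda_j,y\rangle|\le\sum_j\sigma_j|\langle\lambda_j,y\rangle|\le(1+\delta)\sum_j|\langle\lambda_j,y\rangle|\quad\text{for all }y\in Y.$$

Put $\mu_j=\sigma_j\lambda_j/(1+\delta)$ and $\mu_0=\sum_j(\lambda_j-\mu_j)$. The right inequality, applied to $y\in S$, shows that $\mu_0\in S^\oplus$. The left inequality compares the support functions of two zonotopes. Since $(1+\delta)/(1-\delta)\le1+\varepsilon$, it gives

$$\sum_{j\ge1}[-\lambda_j,\lambda_j]\subseteq(1+\varepsilon)\sum_{j\ge1}[-\mu_j,\mu_j].$$

Apply this inclusion to each of the $n$ coordinates of the scenarios. We obtain $u_j'\in(1+\varepsilon)\mathcal U$ with

$$\tau t=\mu_0\otimes(1,0)+\sum_{j\ge1}\mu_j\otimes(1,u_j').$$

Substituting this in (4.1) completes the proof. □

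We finish with the robust best approximation problem of [8, Section 4], now with a conical constraint and coupled data. Let $Z=(L^2[0,1]\times\mathbb R)^m$ with its Hilbert norm, and write $u=(\alpha_i,\beta_i)_{i\le m}$. Let $\mathcal U$ be any nonempty subset of a ball of radius $R>0$ in $Z$, and let $S\subseteq\mathbb R^m$ be a proper cone. For $V\subseteq Z$, put

$$v(V):=\inf\Big\{\tfrac12\|x\|^2:\ x\in L^2[0,1],\ \big(\langle\alpha_i,x\rangle-\beta_i\big)_{i\le m}\in-S\ \text{ for all }u\in V\Big\}.$$

**Corollary 4.10.** *Suppose that this problem satisfies* (1.2) *for $\mathcal U$, and let $0<\varepsilon\le1$. Then there are $k\le2^{58}m/\varepsilon^2$ scenarios $(\alpha_i^l,\beta_i^l)_{i\le m}\in\mathcal U+\varepsilon RB_Z$ and multipliers $\lambda^l\in S^\oplus$, $1\le l\le k$, such that*

$$v(\mathcal U)\le-\frac12\Big\|\sum_{l=1}^k\sum_{i=1}^m\lambda_i^l\alpha_i^l\Big\|^2-\sum_{l=1}^k\sum_{i=1}^m\lambda_i^l\beta_i^l\le v(\mathcal U+\varepsilon RB_Z).$$

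*Proof.* Translate and rescale $\mathcal U$, and apply Theorem 4.3 with $r=2$, $T=1$ and $p=0$. The middle term is the infimum of the resulting Lagrangian, since $\inf_x\{\frac12\|x\|^2+\langle a,x\rangle\}=-\frac12\|a\|^2$. The last inequality follows from (1.1). □
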